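# NetCount: Minimax estimation of the number of altered subnetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that search an interaction network for altered subnetworks typically assume that there is exactly one, or are rerun to find more. We ask whether the data determine *how many* altered subnetworks there are. We use the Altered Subset Distribution of Reyna et al., in which altered vertices have $N(\mu,1)$ scores for a fixed $\mu>0$ and all other vertices have $N(0,1)$ scores. Suppose that the network has $n$ vertices and maximum degree at most $d\ge3$, and that at most $k$ vertices are altered, where $k\ge n^{1/2+\varepsilon}$. We prove that for $k\le n/d$, the minimax error in the number of altered subnetworks, on the worst such network, is of order $k\min\{1,\,d^{1/3}/\log n\}$. For every $k\ge n^{1/2+\varepsilon}$, error $o(k)$ is attainable on all such networks if and only if $d=o(\log^3 n)$. The lower bounds hold even for testing whether there is a single altered subnetwork. The upper bound is attained by NetCount, a polynomial-time algorithm that needs only a lower bound on $\mu$. On Erdős–Rényi networks of constant mean degree, we show that the minimax error over all altered subsets jumps from $O(\sqrt n)$ to $n/\mathrm{polylog}(n)$ as the mean degree crosses one.

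## 1 Introduction

High-throughput experiments assign a score to each gene, and these scores are often interpreted by searching an interaction network for connected sets of high-scoring genes. jActiveModules [11] and heinz [7] are well-known methods of this kind. Reyna, Chitra, Elyanow and Raphael [15] gave the task a generative model, the Altered Subset Distribution (ASD). Their algorithm, NetMix, rests on the observation that the *number of altered vertices* can be estimated from a mixture model even when individual vertices cannot be classified. Chitra et al. [5] studied this size estimate further.

The formulation in [15] assumes that the altered vertices form one connected subnetwork, and suggests repeated application when they form several. Disease genes, however, are often spread over many components of the known interactome [13]. This raises a question that, to our knowledge, has not been studied. Can the *number of altered subnetworks* also be estimated without classifying the vertices? Any rule for deciding when to stop iterating NetMix is an estimator of this number. The network anomaly literature, e.g., [2], addresses the different question of whether any altered vertices are present.

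Two lines of work in statistics come closest. First, Frank [10] and Klusowski and Wu [12] estimate the number of components of an *unknown* graph from a randomly sampled induced subgraph. The latter obtain minimax rates for chordal graphs of bounded clique number, and show that long induced cycles force an error of $\Omega(n/\log n)$ at small sampling rates. In our problem the graph is known, while the status of every vertex is uncertain. Second, in noisy population recovery [14, 6], estimating the frequency of one pattern of $m$ noisy bits to constant accuracy takes $\exp(\Theta(m^{1/3}))$ independent samples. Counting subnetworks involves many overlapping patterns, since the shapes of the subnetworks are unknown.

In this paper, we determine the minimax error of the counting problem up to constants when $\mu$ is fixed and $n^{1/2+\varepsilon}\le k\le n/d$. For all $k\geq n^{1/2+\varepsilon}$, we determine the degree at which counting becomes impossible. The main finding is that, in the worst case, resolving subnetworks of $s$ vertices requires $\log n$ to be of order $s\,d^{1/3}$. We derive an algorithm, NetCount, that achieves this resolution, and we construct networks on which no method improves on it by more than a constant factor. We also give families of networks on which the error is only $O(\sqrt n)$.

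## 2 Altered Subsets, Altered Subnetworks, and Minimax Error

### 2.1 Altered Subnetwork Counting Problem

Let $G=(V,E)$ be a graph with $n$ vertices, let $A\subseteq V$, and let $\mu>0$. Following [15], we write $\mathbf X\sim\mathrm{ASD}(A,\mu)$ if the scores $X_v$ are independent, with $X_v\sim N(\mu,1)$ for $v\in A$ and $X_v\sim N(0,1)$ for $v\notin A$. We denote this distribution by $P_A$. The *altered subnetworks* are the connected components of the induced subgraph $G[A]$, and $c(A)$ is their number.

**Altered Subnetwork Counting Problem.** *Given $G$ and $\mathbf X\sim\mathrm{ASD}(A,\mu)$, estimate $c(A)$.*

The modeling assumption of [15] is that $c(A)=1$. Checking this assumption is a special case of counting.

**Single Subnetwork Testing Problem.** *Given $G$, numbers $k$ and $t\ge1$, and $\mathbf X\sim\mathrm{ASD}(A,\mu)$ with $|A|\le k$, decide between $H_0:c(A)=1$ and $H_1:c(A)>t$.*

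The *error* of a test is the sum of its worst-case type I and type II error probabilities. For counting, we define
$$R(G,k)=\inf_{\hat c}\ \max_{|A|\le k}\ E_A|\hat c-c(A)|,$$
where the estimator $\hat c$ may depend on $G$, $k$ and $\mu$. Let $R(n,k,d)$ be the maximum of $R(G,k)$ over connected graphs with $n$ vertices and maximum degree at most $d$.

### 2.2 Minimax Error of Counting

The statistic $\sum_vX_v/\mu$ estimates $|A|$ with error $O(\sqrt n)$ on every network. The error for $c(A)$ can be far larger. Define
$$\Delta(n,k,d)=k\,\min\left\{1,\ \frac{\min(d,n/k)^{1/3}}{\log n}+\frac d{\log^3n}\right\}.$$
Proofs are collected in the supplement.

**Theorem 1.** *Fix $\mu>0$ and $0<\varepsilon<1/2$. There are constants $a,C>0$ such that, for all sufficiently large $n$, all $d\ge3$, and all $n^{1/2+\varepsilon}\le k\le n$,*
$$a\,\Delta(n,k,d)\ \le\ R(n,k,d)\ \le\ C\,k\min\left\{1,\frac{d^{1/3}}{\log n}\right\}.$$
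*In particular, in this range:*

*(a) if $k\le n/d$, then $R(n,k,d)=\Theta\big(k\min\{1,d^{1/3}/\log n\}\big)$;*

*(b) if $d$ is bounded, then $R(n,k,d)=\Theta(k/\log n)$;*

*(c) $R(n,k,d)=o(k)$ if and only if $d=o(\log^3n)$.*

The lower bound comes from the following stronger statement.

**Theorem 2.** *Under the assumptions of Theorem 1, there is a connected graph with $n$ vertices and maximum degree at most $d$ on which every test for the Single Subnetwork Testing Problem with $t=a'\Delta(n,k,d)$ has error at least $0.9$. Here $a'>0$ depends only on $\mu$ and $\varepsilon$.*

For example, there are networks of maximum degree three on which one altered subnetwork cannot be distinguished from $\Omega(n/\log n)$ of them. Once $d$ is of order $\log^3n$, one subnetwork cannot be distinguished from $\Omega(n)$.

## 3 The NetCount Algorithm

At most $|A|/s$ altered subnetworks have more than $s$ vertices, so it suffices to count the small ones, as in [4]. The natural unbiased estimator of this count must check up to $sd$ boundary vertices per subnetwork, and its variance can grow exponentially in $sd$. NetCount reduces the exponent to $s\,d^{1/3}$ at the price of a small bias.

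### 3.1 Thinning Polynomial

For $S\subseteq V$, let $\partial S$ be the set of vertices outside $S$ that have a neighbor in $S$. For $s\ge1$ and $\mathbf y\in\mathbb C^V$, define
$$f_s(\mathbf y)=\sum_{\substack{S\text{ connected}\\1\le|S|\le s}}\ \prod_{v\in S}y_v\prod_{v\in\partial S}(1-y_v).\tag{1}$$
This polynomial is multilinear, and $f_s(\mathbf 1_A)$ counts the altered subnetworks with at most $s$ vertices.

**Thinning Polynomial.** *The thinning polynomial of $A$ is $F_A(q)=f_s(q\mathbf 1_A)$.*

For $q\in[0,1]$, let $A_q$ be the random set that retains each vertex of $A$ independently with probability $q$. Then $F_A(q)$ is the expected number of components of $G[A_q]$ with at most $s$ vertices.

By multilinearity, $f_s(q\mathbf X/\mu)$ is an unbiased estimator of $F_A(q)$ for every complex $q$. Its variance is moderate when $|q|=O(d^{-1/3})$ and $|1-q|\le1$. The next lemma allows us to extrapolate from such $q$ to $q=1$.

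**Lemma 1.** *Let $0<\theta\le1$ and $\operatorname{Re}\zeta\ge2/3$. Then*
$$|F_A(\theta/\zeta)|\le|A|\,(6|\zeta|)^s\qquad\text{and}\qquad|F_A(\theta)-c(A)|\le|A|\big(1/s+2(1-\theta)\big).$$

### 3.2 NetCount Algorithm

We extrapolate using a Cauchy integral whose kernel is small wherever $F_A$ is hard to estimate. This is the classical device behind Carleman's formulas [1]; related complex-analytic arguments appear in [14, 6]. Let $T=d^{1/3}$, and define
$$\varphi(x)=\frac x{1+x}+2\left(\frac x{1+x}\right)^2,\qquad K(\zeta)=\zeta^{-s-1}\exp\left\{12sT\left[\varphi\Big(\frac{\zeta-2/3}T\Big)-\varphi\Big(\frac1{3T}\Big)\right]\right\}.$$
Below, $\Phi$ is the standard normal CDF.

**NetCount algorithm.** Given a network of maximum degree at most $d$, scores $\mathbf X$, a lower bound $\mu_0>0$ on $\mu$, and a constant $\gamma>0$:

1. Set $s=\lfloor\gamma\log n/T\rfloor$. If $s=0$, return $0$.
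2. Compute $M_1=\sum_vX_v$ and $M_2=\sum_v(X_v^2-1)$. Let $\nu$ be the smallest positive multiple of $1/s$ that is at least $M_2/M_1+1/s$.
3. Writing $\zeta=2/3+iy$, compute the real number
$$\hat c_\nu=\frac1{2\pi}\int_{|y|>T/2}f_s\Big(\frac{\mathbf X}{\nu\zeta}\Big)\frac{K(\zeta)}{1-\zeta}\,dy.\tag{2}$$
4. Compute $U=\sum_v\operatorname{sign}(X_v)/(2\Phi(\mu_0)-1)$. Return the point $\hat c$ of $[0,\max(U,0)]$ nearest to $\hat c_\nu$.

The integral (2) is a linear combination of the coefficients of the univariate polynomial $q\mapsto f_s(q\mathbf X/\nu)$. Its weights do not depend on the scores and can be tabulated in advance.

**Theorem 3.** *For every $\mu_0,\varepsilon>0$ there are $\gamma,C>0$ with the following property. For every graph with $n\ge2$ vertices and maximum degree at most $d$, where $d\ge2$, every $A\subseteq V$, and every $\mu\ge\mu_0$, the output of NetCount satisfies*
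$$E_A|\hat c-c(A)|\le C\left(\frac{|A|\,d^{1/3}}{\log n}+n^{1/2+\varepsilon}\right).$$
*Given the tabulated weights, NetCount uses $O(n^{1+\varepsilon})$ arithmetic operations.*

## 4 Results

Theorem 1 concerns the worst network of a given maximum degree. We now examine three particular families.

### 4.1 Networks Without Long Induced Cycles

Klusowski and Wu [12] identified long induced cycles as an obstacle in their sampling model. On bounded-degree networks, excluding such cycles restores the $\sqrt n$ rate in our model.

**Theorem 4.** *Suppose that $G$ has maximum degree at most $d$ and no induced cycle with more than $\ell$ vertices. Then $f_n(\mathbf X/\mu)$ is an unbiased estimator of $c(A)$ with variance at most $Cn$, where $C$ depends only on $d$, $\ell$ and $\mu$.*

### 4.2 Networks With Hubs

Deleting an edge changes $c(A)$ by at most one, so Theorem 3 extends to networks with heavy-tailed degrees.

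**Corollary 1.** *Let $D\ge2$, and let $e_D$ be the number of edges incident to a vertex of degree greater than $D$. If NetCount is run with $d=D$ after these edges are deleted, then*
$$E_A|\hat c-c(A)|\le C\big(|A|D^{1/3}/\log n+n^{1/2+\varepsilon}\big)+e_D.$$

For instance, if $e_D=O(nD^{-\eta})$ uniformly in $D$ for some $\eta>0$, then the choice $D=\lceil\log n\rceil$ gives error $o(n)$.

### 4.3 Random Networks

The networks in Theorem 2 are specially constructed. Nevertheless, logarithmic rates also occur on typical sparse networks.

**Theorem 5.** *Fix $\mu,\lambda>0$, and let $G$ be an Erdős–Rényi graph with edge probability $\lambda/n$.*

*(a) If $\lambda<1$, then $R(G,n)/\sqrt n$ is bounded in probability.*

*(b) If $\lambda>1$, then there are constants $a,C>0$ such that, with probability tending to one,*
$$\frac{a\,n}{\log^3n}\le R(G,n)\le\frac{C\,n\,(\log\log n)^{1/3}}{\log n}.$$

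## 5 Discussion

We have shown that the number of altered subnetworks, like the number of altered vertices, can be estimated without classifying any vertex. The two quantities are nevertheless very different. With $\mu$ fixed, the number of altered vertices is always known to within $O(\sqrt n)$. The number of subnetworks can be uncertain to within $n/\log n$ even at maximum degree three, and the lower bounds apply to every stopping rule for iterating NetMix or jActiveModules.

Several questions remain. First, the two bounds in Theorem 1 need not match when $d$ grows and $k>n/d$, although they give the same threshold $\log^3n$. We do not know the exact rate in this range, or the exact power of $\log n$ in Theorem 5(b). Second, our lower bounds are worst-case over $A$, and counting may be easier under a realistic prior. Third, we assume that all altered vertices have the same mean. Finally, we have not optimized constants or run experiments. Our guarantee for NetCount is asymptotic and is not informative at the size of current interaction networks.

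---

# Supplement

The constant $C$ may change from line to line. It depends only on the parameters fixed in the statement being proved.

## S1 Analysis of NetCount

### Proof of Lemma 1

Put $q=1/\zeta$ and $\rho=|1-q|$. Since $\operatorname{Re}\zeta>1/2$, we have $\rho<1$. Also $|q|\ge1-\rho$. Summing over connected sets $S\subseteq A$ with $1\le|S|\le s$ gives
$$|F_A(q)|\le\sum_S|q|^{|S|}\rho^{|\partial S\cap A|}\le\Big(\frac{|q|}{1-\rho}\Big)^sF_A(1-\rho).$$
Here $F_A(1-\rho)\le|A|$, because it is an expected number of components. Moreover,
$$\frac{|q|}{1-\rho}=\frac1{|\zeta|-|\zeta-1|}=\frac{|\zeta|+|\zeta-1|}{2\operatorname{Re}\zeta-1}\le6|\zeta|.$$
This proves the first bound for $\theta=1$. Multilinearity gives $F_A(\theta q)=E\,F_{A_\theta}(q)$, so the bound holds for all $\theta\in(0,1]$.

At most $|A|/s$ components of $G[A_\theta]$ have more than $s$ vertices. Hence $|F_A(\theta)-E\,c(A_\theta)|\le|A|/s$.

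Now fix a spanning forest of $G[A]$. The difference $c(A)-c(A_\theta)$ is at most the number of deleted vertices. The difference $c(A_\theta)-c(A)$ is at most the number of forest edges with a deleted endpoint. Both numbers have expectation at most $2(1-\theta)|A|$, which gives the second bound. ∎

### Proof of Theorem 3

If $s=0$, the error is at most $|A|\le|A|T/(\gamma\log n)$. So assume $s\ge1$. Then $1/s\le2T/(\gamma\log n)$ and $sT\le\gamma\log n$. In the bias and variance steps, $\nu\ge\mu$ is deterministic and $\theta=\mu/\nu$.

**The kernel.** For $\operatorname{Re}x\ge0$ we have $|\varphi(x)|\le3$. For real $y$,
$$\operatorname{Re}\varphi(iy)=\frac{y^2(3y^2-1)}{(1+y^2)^2},$$
which is nonpositive when $|y|\le1/2$. Also $T\varphi(1/(3T))\ge T/(3T+1)\ge1/4$. Thus $K$ is analytic on $\operatorname{Re}\zeta\ge2/3$, with $K(1)=1$, and
$$|K(\zeta)|\le|\zeta|^{-s-1}e^{36sT}\quad\text{if }\operatorname{Re}\zeta\ge2/3,\tag{3}$$
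$$|K(\zeta)|\le|\zeta|^{-s-1}e^{-3s}\quad\text{if }\zeta=2/3+iy,\ |y|\le T/2.\tag{4}$$
On the line $\zeta=2/3+iy$, we also have
$$\int_{\mathbb R}\frac{dy}{|\zeta||1-\zeta|}\le\int_{\mathbb R}\frac{dy}{1/9+y^2}=3\pi.\tag{5}$$

**Bias.** By (3), the function $F_A(\theta/\zeta)K(\zeta)$ is $O(1/|\zeta|)$ on the half-plane. Closing the contour to the right, Cauchy's formula gives
$$F_A(\theta)=\frac1{2\pi}\int_{\mathbb R}F_A(\theta/\zeta)\frac{K(\zeta)}{1-\zeta}\,dy.$$
Multilinearity gives $E_Af_s(\mathbf X/(\nu\zeta))=F_A(\theta/\zeta)$. So $F_A(\theta)-E_A\hat c_\nu$ is the part of this integral with $|y|\le T/2$. By Lemma 1, (4) and (5), its absolute value is at most $\frac32(6e^{-3})^s|A|\le|A|/s$. With the second bound of Lemma 1,
$$|E_A\hat c_\nu-c(A)|\le2|A|\,(1/s+1-\theta).\tag{6}$$

**Variance.** Fix $\zeta=2/3+iy$ with $|y|>T/2$, and put $Y_v=X_v/(\nu\zeta)$. We have $|1/\zeta|\le\min\{3/2,\,2/T\}$ and $|1-\theta/\zeta|\le1$. Therefore
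$$E|Y_v|^2\le B:=\tfrac94(1+\mu_0^{-2}),\qquad E|1-Y_v|^2\le1+\frac4{\mu_0^2T^2}.$$
Since $|\partial S|\le sd=sT^3$, each summand of $f_s(\mathbf Y)$ has second moment at most $B^s\exp(4sT/\mu_0^2)$.

A connected set of $j$ vertices is traced by a walk of $2(j-1)$ steps from any of its vertices. Hence each vertex lies in at most $d^{2s}$ connected sets of size at most $s$, and (1) has at most $nd^{2s}$ summands. Two summands are independent unless their sets are within distance two of each other. So each summand is dependent on at most $s(d+1)^2d^{2s}$ summands. As $\log d\le3T$, we obtain
$$\operatorname{Var}f_s(\mathbf Y)\le n\,e^{CsT},$$
where $C$ depends only on $\mu_0$. Minkowski's inequality, (3) and (5) now give
$$(\operatorname{Var}\hat c_\nu)^{1/2}\le\sqrt n\,e^{CsT}\le n^{1/2+C\gamma}\le n^{1/2+\varepsilon}\tag{7}$$
for sufficiently small $\gamma$. We fix such a $\gamma$; later constants may depend on it.

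**The choice of $\nu$.** The statistic $U$ satisfies $|A|\le EU\le C|A|$ and $E|U-EU|\le C\sqrt n$. Since $c(A)\le EU$, step 4 ensures both
$$|\hat c-c(A)|\le|\hat c_\nu-c(A)|+|U-EU|\qquad\text{and}\qquad|\hat c-c(A)|\le C|A|+|U-EU|.\tag{8}$$
The second inequality settles the case $A=\varnothing$, so assume $A\ne\varnothing$.

Let $\mathcal E$ be the event $|M_2/M_1-\mu|\le1/s$. The statistic $M_1$ has mean $\mu|A|$ and variance $n$. The statistic $M_2-\mu M_1$ has mean $0$ and variance $(2+\mu^2)n$. If $\mathcal E$ fails, then either $M_1<\mu|A|/2$ or $|M_2-\mu M_1|>\mu|A|/(2s)$. Markov's inequality gives $P(\mathcal E^c)\le Cs\sqrt n/|A|$.

On $\mathcal E$, the number $\nu$ is one of the at most four multiples of $1/s$ in $[\mu,\mu+3/s]$. Each of them satisfies $1-\theta\le3/(s\mu_0)$. We apply the first inequality of (8) on $\mathcal E$, summing (6) and (7) over these values, and the second inequality on $\mathcal E^c$. This yields
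$$E_A|\hat c-c(A)|\le C\big(|A|/s+n^{1/2+\varepsilon}+s\sqrt n\big),$$
which is the claimed bound.

Finally, enumerating the connected sets and expanding their summands takes $nd^{2s}\,\mathrm{poly}(s,d)$ operations. Since $sT\le\gamma\log n$, this is $O(n^{1+\varepsilon})$ when $\gamma$ is small enough. ∎

## S2 Lower Bounds

We compare two priors on $A$ with matching moments, as in [3].

For a signed measure $\omega$ on the subsets of a vertex set $W$, write
$$\|\omega\|=\sum_A|\omega(A)|,\qquad\|\omega\|_*=\sum_A|A|\,|\omega(A)|,\qquad P_\omega=\sum_A\omega(A)P_A.$$
Let $\|P_\omega\|$ be the $L^1$ norm of the density of $P_\omega$. Then $\|P_\omega\|\le\|\omega\|$, and both of these norms are multiplicative under tensor products over disjoint vertex sets. If $\omega$ has total mass zero, let $\omega^+$ and $\omega^-$ be its positive and negative parts, each normalized to a probability distribution.

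**Observation.** *Suppose that $\omega$ has total mass zero, $\|\omega\|\ge1$, and $\|P_\omega\|\le n^{-2}$. Take $t\le n$ disjoint copies of $W$. Let the prior $\Pi^\pm$ draw $A$ independently from $\omega^\pm$ on each copy, with $A$ fixed elsewhere. Then the two resulting distributions of $\mathbf X$ are within total variation distance $t\|P_\omega\|/\|\omega\|\le1/n$.*

### An empty block is hard to recognize

A *block* is a set of $m$ vertices. Let $u_j$ be the uniform distribution on its $j$-element subsets. The next lemma is a Gaussian counterpart of the lower bounds in [14, 6], with the extra control on signs and sizes that we need. Its use of perfect squares follows [17].

**Lemma 2.** *There are $m_0,a_0>0$, depending only on $\mu$, such that for every $m\ge m_0$ there is a signed measure $\psi=\sum_{j=0}^m\psi_ju_j$ with the following properties:*

*(i) $\psi=u_0-u_1+\beta$, where $\beta$ is supported on nonempty sets and $\|\beta\|\le0.01$;*

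*(ii) $\sum_j\psi_j=\sum_jj\psi_j=0$, and $\|\psi\|_*$ is bounded by an absolute constant;*

*(iii) $\|P_\psi\|\le\exp(-a_0m^{1/3})$.*

*Proof.* Let $\kappa$ be a large absolute integer constant, and put
$$\chi=e^{\mu^2}-1,\qquad r=\big\lfloor(m/(4e\chi\kappa^2))^{1/3}\big\rfloor,\qquad M=\kappa r^2.$$
For large $m$ we have $r\ge2$ and $M\le m$. Let $\Lambda=\{1,2\kappa\}\cup\{\kappa i^2:1\le i\le r\}$, and for $x\in\Lambda$ put
$$L_x=\prod_{y\in\Lambda\setminus\{x\}}\frac y{y-x}.$$
By Lagrange interpolation, $p(0)=\sum_{x\in\Lambda}L_xp(x)$ for every polynomial $p$ of degree at most $r+1$. Thus $\psi=u_0-\sum_xL_xu_x$ satisfies $\sum_j\psi_jp(j)=0$ for all such $p$.

We have $L_1=1+O(1/\kappa)$ and
$$|L_{2\kappa}|=\frac1{2\kappa-1}\prod_{i=1}^r\frac{i^2}{|i^2-2|}=O(1/\kappa).$$
For the remaining points,
$$|L_{\kappa i^2}|=\frac1{\kappa i^2-1}\cdot\frac2{|i^2-2|}\cdot\frac{2(r!)^2}{(r-i)!\,(r+i)!}\le\frac{16}{\kappa i^4}.$$
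These estimates give (i) and (ii) once $\kappa$ is large enough.

Put $\xi_v=e^{\mu X_v-\mu^2/2}-1$. Under $P_\varnothing$, these variables are independent with mean $0$ and variance $\chi$. Also $dP_A/dP_\varnothing=\prod_{v\in A}(1+\xi_v)$. Writing $(j)_l$ for the falling factorial, we get
$$\frac{dP_\psi}{dP_\varnothing}=\sum_S\alpha_{|S|}\prod_{v\in S}\xi_v,\qquad\alpha_l=\sum_j\psi_j\frac{(j)_l}{(m)_l},$$
where $S$ ranges over subsets of the block. Here $\alpha_l=0$ for $l\le r+1$, and $|\alpha_l|\le3(M/m)^l$ for all $l$. By Cauchy–Schwarz and orthogonality,
$$\|P_\psi\|^2\le\sum_l\binom ml\chi^l\alpha_l^2\le9\sum_{l\ge r+2}\Big(\frac{e\chi M^2}{ml}\Big)^l\le9\sum_{l\ge r+2}4^{-l}\le4^{-r}.$$
This proves (iii). ∎

Let $m_*=\lceil(2a_0^{-1}\log n)^3\rceil$. For large $n$, Lemma 2 gives $\|P_\psi\|\le n^{-2}$ whenever $m\ge m_*$.

### A ladder of blocks

We now combine $s$ blocks' worth of difficulty in a single subnetwork. Encoding parity by a two-railed ladder is a known reduction, used for example in [8]. Discarding the terms of a tensor power that contain many errors adapts an idea of Sherstov [16].

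Fix $m\ge1$ and $s\ge2$. A *ladder* has $2s$ *junctions* $J_i,J_i'$, indexed by $i\in\mathbb Z/s\mathbb Z$. Each junction is a path of five vertices, all of which are always altered. *Stage* $i$ consists of four blocks of $m$ vertices, which join, in this order,
$$J_i\text{ to }J_{i+1},\qquad J_i'\text{ to }J_{i+1}',\qquad J_i\text{ to }J_{i+1}',\qquad J_i'\text{ to }J_{i+1}.$$
Each junction meets four blocks. Its first four vertices are assigned one to each of these blocks, and each is adjacent to every vertex of its block. There are no other edges. A ladder has $s(10+4m)$ vertices and maximum degree $m+2$.

A block is *open* if it contains an altered vertex. The first two blocks of a stage form the *straight pair*, and the last two form the *crossed pair*. We use two facts.

- If exactly one pair is open in every stage, and no other block is open, then the altered part of the ladder has two components when the number of crossed stages is even, and one when it is odd.
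- If every stage has an open pair, and some stage has at least three open blocks, then the altered part is connected. Indeed, the pairs leave at most two components. If they leave two, the third block joins them.

**Lemma 3.** *There is $a_1>0$, depending only on $\mu$, such that for all $m\ge1$ and $s\ge2$ there is a signed measure $\Psi$ on subsets of the block vertices of the ladder, of total mass zero, with the following properties:*

*(i) $1\le\|\Psi\|\le2$, $\|\Psi\|_*\le Cs$, and $\|P_\Psi\|\le\exp(-a_1s\,m^{1/3})$;*

*(ii) under $\Psi^-$, the altered part of the ladder is always connected;*

*(iii) under $\Psi^+$, it has two components with probability at least $1/2$.*

*Proof.* On one stage, define
$$g=\tfrac12\big(u_1\otimes u_1\otimes u_0\otimes u_0-u_0\otimes u_0\otimes u_1\otimes u_1\big).$$
Then $g^{\otimes s}$ puts mass $+1/2$ on configurations with an even number of crossed stages, and mass $-1/2$ on those with an odd number.

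We have $\|P_g\|<1$, because the two score distributions in $P_g$ both have positive densities. Hence $\Psi=g^{\otimes s}$ proves the lemma for all $m$ below any fixed bound. We may therefore assume that $m$ is large.

Take $\psi$ and $\beta$ from Lemma 2. Put $o=u_0+\beta=\psi+u_1$, and define
$$h=\tfrac12\big(u_1\otimes u_1\otimes o\otimes o-o\otimes o\otimes u_1\otimes u_1\big),\qquad b=g-h.$$
Then $\|b\|\le0.03$ and $\|h\|\le1.03$, while $\|b\|_*$ and $\|h\|_*$ are bounded. The measure $h$ has total mass zero and is supported on configurations with an open pair. The measure $b$ is supported on configurations with at least three open blocks. Since $o\otimes o-u_1\otimes u_1=\psi\otimes o+u_1\otimes\psi$, we also have $\|P_h\|\le3\|P_\psi\|$.

For a set $I$ of stages, let $\omega_I$ be the tensor product with factor $b$ on the stages in $I$ and factor $h$ on the others. Then $g^{\otimes s}=\Psi+\Xi$, where
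$$\Psi=\sum_{|I|\le s/2}\omega_I,\qquad\Xi=\sum_{|I|>s/2}\omega_I.$$
Each term of $\Psi$ has at least $s/2$ factors $h$. So $\Psi$ has total mass zero, and for large $m$,
$$\|P_\Psi\|\le2^s\|P_h\|^{s/2}\le\big(12e^{-a_0m^{1/3}}\big)^{s/2}\le e^{-a_0s\,m^{1/3}/4}.$$
On the other hand,
$$\|\Xi\|\le2^s(0.03\cdot1.03)^{s/2}\le1.$$
The same estimate, with one of the $s$ factors measured in $\|\cdot\|_*$, gives $\|\Xi\|_*\le Cs$.

Every configuration in the support of $\Xi$ has an open pair in every stage and at least three open blocks in some stage. It is therefore connected, and it lies outside the support of $g^{\otimes s}$. Since $\Psi=g^{\otimes s}-\Xi$, we conclude that $\|\Psi\|=1+\|\Xi\|\le2$ and $\|\Psi\|_*\le Cs$. The only disconnected configurations in the support of $\Psi$ are the even ones, and they carry mass $+1/2$. This proves (i), (ii) and (iii). ∎

### Proof of Theorem 2

We give one construction for each term of $\Delta$, and use whichever yields the larger bound. In both, the prior $\Pi^-$ is supported on connected sets.

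**First construction.** Let
$$m=\min\{d-2,\lfloor n/k\rfloor\},\qquad s=1+\big\lceil2\log n/(a_1m^{1/3})\big\rceil,$$
so that $\|P_\Psi\|\le n^{-2}$. Take $t_1=\lfloor k/(C_1s)\rfloor$ ladders, where $C_1\ge14$ is a large constant. Note that $t_1\to\infty$.

The ladders use at most $14t_1sm\le n$ vertices. Join the fifth vertices of their junctions $J_0$ in a path, and extend this path at one end by all remaining vertices, which are never altered. The resulting graph is connected and has maximum degree at most $m+2\le d$.

Apply the Observation with $\omega=\Psi$. Under either prior, $E|A|\le Cst_1$. For large $C_1$, Markov's inequality therefore gives $|A|\le k$ with probability at least $0.99$.

Under $\Pi^-$ we have $c(A)=1$. Under $\Pi^+$, the variable $c(A)-1$ is binomial with $t_1$ trials and success probability at least $1/2$. Hence $c(A)>t_1/4$ with probability tending to one. Finally, $t_1$ is of order $k\min\{1,\min(d,n/k)^{1/3}/\log n\}$.

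**Second construction.** Let $p=\min\{d-2,m_*\}$, $L=\lceil m_*/p\rceil$, and $m=pL$, so that $m_*\le m\le2m_*$. A *unit* consists of:

- a block of $m$ vertices, divided into $L$ groups of size $p$; and
- $p+1$ disjoint paths of $L$ vertices each, which are always altered.

The $i$th vertex of each path is adjacent to every vertex of the $i$th group. A unit has at most $3m$ vertices.

Take $t_2=\lfloor k/(3m)\rfloor$ units, noting that $t_2\to\infty$. Choose one path from each unit and concatenate the chosen paths. Extend the concatenation at one end by all remaining vertices, which are never altered. The graph is connected and has maximum degree at most $p+2\le d$, and $|A|\le k$ always holds.

A unit whose block is open is connected. A unit whose block is not open contributes $p$ extra components. Apply the Observation with $\omega=\psi$. The distribution $\psi^-$ never produces the empty set, so $c(A)=1$ under $\Pi^-$. The distribution $\psi^+$ produces the empty set with probability $2/\|\psi\|\ge2/3$. So under $\Pi^+$ we have $c(A)>pt_2/2$ with probability tending to one. Finally, $pt_2$ is of order $k\min\{1,d/\log^3n\}$.

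**Conclusion.** In each construction, the two distributions of $\mathbf X$ are within total variation distance $1/n$. For a suitable $a'$, the better construction has priors that satisfy $H_0$ and $H_1$, respectively, with probability at least $0.99-o(1)$. Every test therefore has error at least $0.98-o(1)$. ∎

### Proof of Theorem 1

For the upper bound, use either the estimator $0$ or Theorem 3 with $\varepsilon/2$ in place of $\varepsilon$. In the latter case, note that $n^{1/2+\varepsilon/2}\le Ck/\log n$.

For the lower bound, take the graph and the value $t=a'\Delta$ from Theorem 2. Given an estimator $\hat c$, consider the test that rejects $H_0$ when $\hat c>(1+t)/2$. By Theorem 2, there is a set $A$ with $|A|\le k$ for which this test errs with probability at least $0.45$. Whenever it errs, $|\hat c-c(A)|\ge(t-1)/2$. Since $t\to\infty$, the lower bound follows. Statements (a), (b) and (c) follow by comparing the two bounds. ∎

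## S3 Particular Networks

### Proof of Theorem 4

The polynomial $f_n$ is the unique multilinear polynomial with $f_n(\mathbf 1_A)=c(A)$ for all $A$. Hence $f_n(\mathbf X/\mu)$ is unbiased.

Order the vertices, and let $A_{<v}$ be the set of vertices of $A$ that precede $v$. Let $j_v$ be the number of components of $G[A_{<v}]$ that contain a neighbor of $v$. Adding the vertices one at a time shows that
$$c(A)=\sum_v\mathbf 1\{v\in A\}(1-j_v).$$

Suppose that two neighbors of $v$ lie in the same component of $G[A_{<v}]$. Take a shortest path between them in that component, and cut it at each vertex adjacent to $v$. Every piece forms an induced cycle with $v$, and so has fewer than $\ell$ vertices. The whole path therefore lies within distance $\ell$ of $v$.

It follows that $j_v$ depends only on the part of $A$ within distance $\ell$ of $v$. By uniqueness, $f_n$ is a sum of $n$ multilinear polynomials, each with boundedly many variables and bounded coefficients. When evaluated at $\mathbf X/\mu$, each has bounded variance and is independent of all but boundedly many others. The variance of the sum is therefore $O(n)$. ∎

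### Proof of Theorem 5

**Part (a).** As in [10], use vertices minus edges:
$$\hat c=\sum_vX_v/\mu-\sum_{uv\in E}X_uX_v/\mu^2.$$
Its bias is minus the cycle rank of $G[A]$. This is at most, in absolute value, the number of cycles of $G$, whose expectation is at most $\sum_{j\ge3}\lambda^j<\infty$. Only terms that share a vertex are correlated, so the variance is at most $C\sum_v(1+\deg v)^2$. This sum has expectation $O(n)$. Both bounds are uniform in $A$, and Markov's inequality finishes the proof.

**Part (b), upper bound.** Apply Corollary 1 with $D=\lceil\log\log n\rceil$ and $\varepsilon=1/4$. We have
$$E\,e_D\le n\lambda(e\lambda/D)^D=o(n/\log n),$$
so the bound follows from Markov's inequality.

**Part (b), lower bound.** We use the following known fact [18, 9]: an Erdős–Rényi graph whose mean degree tends to a constant greater than one contains an induced path with a linear number of vertices, with probability tending to one.

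Choose $\delta>0$ with $(1-\delta)\lambda>1$, and set aside a set $V_0$ of $\lfloor\delta n\rfloor$ vertices. Reveal the graph on $V\setminus V_0$, and take an induced path in it with $\Omega(n)$ vertices. Put $m=m_*$. From this path, cut out a subpath $H$ with $\Omega(n)$ vertices and $\Omega(n/m)$ further subpaths, called *handles*, with $2m+1$ vertices each. Leave one unused vertex between consecutive pieces, so that no two pieces are adjacent.

Call $x\in V_0$ an *anchor* for an end of a handle if $x$ is adjacent to that end, to some vertex of $H$, and to no other vertex of any handle. For a given end, this has probability $\Omega(1/n)$, independently for different $x$. By considering the two halves of $V_0$ separately, we see that each handle has anchors at both ends with probability $\Omega(1)$.

Let $t$ be the number of such handles. Changing the edges at one $x\in V_0$ changes $t$ by at most one, so $\operatorname{Var}t\le n$ by the Efron–Stein inequality. Hence $t=\Omega(n/\log^3n)$ with probability tending to one. Fix a graph for which this holds.

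Let $A$ consist of $H$, these $t$ handles, and their anchors, except that from the $i$th handle we delete some $j_i$ of its $m$ even-numbered vertices. The ends of every handle remain attached to $H$, and interior vertices have no altered neighbors outside their own handle. Therefore
$$c(A)=1+\sum_{i=1}^t(j_i-1)_+.$$

Draw the deleted sets independently, either all from $\psi^+$ or all from $\psi^-$. The map $X_v\mapsto\mu-X_v$ on the even-numbered vertices exchanges the altered and unaltered distributions. So the Observation applies, and the two distributions of $\mathbf X$ are within total variation distance $1/n$.

By Lemma 2,
$$\sum_j\psi_j(j-1)_+=\sum_j\psi_j(j-1)+\psi_0=1.$$
The means of $c(A)$ under the two priors thus differ by $2t/\|\psi\|\ge2t/3$. Since $j_i^2\le mj_i$ and $\|\psi\|_*$ is bounded, the standard deviation of $c(A)$ is $O(\sqrt{tm})=o(t)$ under either prior.

Comparing any estimator with the midpoint of the two means gives a test between the priors. Under one of the priors, this test errs with probability at least $1/2-o(1)$. Apart from an event of probability $o(1)$, the estimator then has error at least $t/4$. Hence $R(G,n)=\Omega(t)=\Omega(n/\log^3n)$. ∎
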